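# The generic order of differentiability of non-convex joint chance constraints with arbitrarily distributed bounded uncertainties

Claude

*Autonomous unpublished manuscript*

Gradient-based methods for chance constrained optimization (CCOPT) need a differentiable probability function. The standard criteria require a density together with convexity or a non-degeneracy condition. This article determines how smooth the probability function of a typical model is when these hypotheses are dropped. The uncertainty is a bounded random vector in $\mathbb R^d$ with an arbitrary distribution, whose Frostman dimension is denoted by $\delta$. The constraints are infinitely differentiable in the decisions and $k\ge2$ times continuously differentiable in the uncertainty. For a generic (prevalent) joint constraint of this kind, the probability function is of class $C^s$ for every $s<\delta/k$, for any finite numbers of decisions and inequalities. The exponent is optimal for every distribution once there are at least $\binom{d+k-1}{d}$ decisions. A single small $C^k$ perturbation gives this regularity to all infinitely differentiable models at once, even when the decisions lie in a Banach space. For $\delta>k$, the gradients of a sigmoidal inner approximation converge generically, and limits of its Karush–Kuhn–Tucker (KKT) points are KKT points under a constraint qualification.

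**Keywords:** joint chance constraints; non-convex optimization; non-Gaussian distribution; differentiability; prevalence

## 1. Introduction

A joint chance constrained optimization problem has the form

$$\text{(CCOPT)}\qquad \min_{u\in\mathcal U} f(u)\quad\text{subject to}\quad p_g(u):=\Pr\{g_j(u,\xi)\le0,\ j=1,\dots,q\}\ge\alpha. \tag{1}$$

Here $u\in\mathbb R^m$ is the decision, $\xi\in\mathbb R^d$ is random, and state variables have been eliminated through the model equations.

For $q=1$, Geletu et al. (2015) approximate (1) from the inside by smooth programs, in order to treat non-convex models with non-Gaussian inputs. Their results on gradients and KKT points assume a continuous density and $\nabla_\xi g\ne0$ on $\{g=0\}$. Both assumptions are restrictive in this setting. Densities may jump, be unbounded or fail to exist. The gradient condition fails for $g=|\xi|^2-u$ at $u=0$, and it fails at a nearby decision for every nearby model. This raises the question of which distributions and models have a smooth probability function at all.

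This article answers the question for typical models. Let $\xi$ be bounded, with an arbitrary law $\mu$, and let

$$\delta:=\sup\Big\{\gamma\ge0:\ \sup_x\mu(B(x,r))=O(r^\gamma)\text{ as }r\to0\Big\}\in[0,d] \tag{2}$$

be the Frostman dimension of $\mu$. Consider constraints that are $C^\infty$ in $u$ and $C^k$ in $\xi$, where $k\ge2$. The main result, Theorem 4.2, states that for $m\ge\binom{d+k-1}{d}$

$$\text{the generic order of differentiability of }p_g\text{ equals }\ \delta/k .$$

For smaller $m$ the order is at least $\delta/k$. The distribution thus enters through one number, and the number of inequalities does not enter. For instance, generic $C^2$ constraints have a continuously differentiable probability function whenever $\delta>2$, even if $\mu$ is singular.

Section 2 reviews earlier work. Section 3 proves the lower bound on the order, including a version for function-valued controls. Section 4 proves the matching upper bound and treats polynomial perturbations. Section 5 applies the results to the analytic approximation of (1) and gives examples. Section 6 concludes and states what remains open.

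## 2. State of the art on the differentiability of probability functions

The gradient formulas of Uryasev (1995), Marti (1996) and Kibzun and Uryasev (1998) use a regular density and a non-degenerate boundary of the admissible set. Henrion and Möller (2012) treat linear Gaussian systems under a rank condition.

A second line of work uses convexity in $\xi$ and a spherical–radial decomposition (van Ackooij and Henrion 2014; Hantoute, Henrion, and Pérez-Aros 2019). It now covers Gaussian mixtures (Contador, Pérez-Aros, and Vilches 2024) and infinite-dimensional Gaussian inputs (Wang and Stadler 2026). Smoothing methods and their consistency are studied by Geletu et al. (2017), Peña-Ordieres, Luedtke, and Wächter (2020) and van Ackooij et al. (2023). These works do not provide differentiability for degenerate non-convex constraints under a general law.

Generic degeneracies of smooth families are the subject of singularity theory (Arnold 1975; Arnold, Gusein-Zade, and Varchenko 1988). Its asymptotic methods need a smooth density.

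The closest technique comes from the study of random images of measures. Kahane (1985) bounds their Fourier transforms through even moments; see also Shieh and Xiao (2006). Galeati and Gubinelli (2020) turn such bounds into prevalence theorems for paths. These arguments use forms of local nondeterminism (Berman 1973; Pitt 1978), by which a configuration of points contributes little to a moment if one point is isolated. For a field of regularity $k$ this yields the decay exponent $\delta/(2k)$.

The moment method and its use for prevalence are taken from these sources. The new ingredient is Proposition 3.4, which doubles the exponent to the optimal value $\delta/k$. It does so by extracting a linear constraint from the clusters at every scale. The sum over spanning trees in its proof is a device familiar from cluster expansions.

## 3. Generic smoothness of probability functions

### 3.1. The setting

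Throughout, $\mu$ is a Borel probability measure on $Q=[-1,1]^d$. The symbol $E$ denotes expectation over $\xi$, while $\mathbb E$ refers to a random perturbation of the model. Write $\langle x\rangle=1+|x|$. For non-integer $s$, the class $C^s$ is the local Hölder class. Define

$$F_g(u,t):=\Pr\{g_j(u,\xi)\le t_j,\ j=1,\dots,q\},\qquad\text{so that}\quad p_g=F_g(\cdot,0).$$

**Assumption 3.1.** The function $g:\mathbb R^m\times Q\to\mathbb R^q$ is Borel in $\xi$ and $C^\infty$ in $u$. For every ball $B$ and every multi-index $\nu\neq0$, the variable $\sup_{u\in B}|\partial_u^\nu g(u,\xi)|$ has finite moments of all orders.

*Remark 1.* Unbounded inputs are mapped into $Q$ by $\xi_i\mapsto\frac2\pi\arctan\xi_i$. If $\xi$ has all moments, this preserves $\delta$. Indeed, the map is Lipschitz. Conversely, the preimage of a ball of radius $r$ lies in the union of $\{|\xi|>r^{-\varepsilon}\}$ and a ball of radius $Cr^{1-2\varepsilon}$. Results that need only Assumption 3.1 therefore also cover Gaussian, Gamma and lognormal inputs.

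For $k\in\{2,3,\dots,\infty\}$, let $\mathcal G^k$ be the space of all $g$ whose derivatives $\partial_u^\nu\partial_\xi^\pi g$ are continuous for all $\nu$ and all $|\pi|\le k$. It is a separable Fréchet space under locally uniform convergence of these derivatives.

A subset of $\mathcal G^k$ is *prevalent*, or *generic*, if it contains a Borel set all of whose translates have full measure under some fixed probability measure (Hunt, Sauer, and Yorke 1992). Prevalent sets are dense, and countable intersections of them are prevalent. The *generic order of differentiability* is

$$s^*(k,m):=\sup\big\{s>0:\ \{g\in\mathcal G^k:p_g\in C^s(\mathbb R^m)\}\text{ is prevalent}\big\},$$

with $\sup\emptyset=0$. All bounds on $s^*$ below hold for every $q\ge1$.

### 3.2. From characteristic functions to probability functions

**Lemma 3.2.** *Let $B$ be an open ball in a Banach space, and let $G:B\times Q\to\mathbb R^q$ be bounded and Borel in $\xi$. Let $s>0$, and suppose that $I(\lambda,u):=E[e^{\mathrm i\lambda\cdot G(u,\xi)}]$ is smooth in $u$. Put*

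$$M(\lambda):=\max_{0\le i\le\lfloor s\rfloor+1}\langle\lambda\rangle^{-i}\sup_{u\in B}\|D_u^iI(\lambda,u)\|.$$

*Then $F_G\in C^s(B\times\mathbb R^q)$, provided that*

$$\int_{\mathbb R^q}\langle\lambda\rangle^sM(\lambda)\prod_{j=1}^q\langle\lambda_j\rangle^{-1}\,d\lambda<\infty. \tag{3}$$

*Proof.* Restrict $t$ to a bounded set. Let $Y=\chi\mathbf 1_{(-\infty,0]}$, where $\chi\in C_c^\infty(\mathbb R)$ equals one at all values of $G_j-t_j$. Then $|\widehat Y(\lambda_j)|\le C\langle\lambda_j\rangle^{-1}$ and

$$F_G(u,t)=E\prod_jY(G_j-t_j)=(2\pi)^{-q}\int\prod_j\widehat Y(\lambda_j)\,e^{-\mathrm i\lambda\cdot t}I(\lambda,u)\,d\lambda .$$

To justify the inversion, mollify $Y$ with a kernel supported in $[0,\varepsilon]$. The mollifications converge everywhere because $Y$ is left continuous, and dominated convergence applies on both sides.

By interpolation between integer orders, $e^{-\mathrm i\lambda\cdot t}I(\lambda,u)$ has $C^s$ norm at most $C\langle\lambda\rangle^sM(\lambda)$. The claim follows from (3). ∎

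Let $h=(h_1,\dots,h_q)$ consist of independent copies of a centred Gaussian field with continuous paths on $Q$. For even $n$, put $\sigma_i=(-1)^i$ and

$$V(x):=\operatorname{Var}\Big(\sum_{i=1}^n\sigma_ih_1(x_i)\Big),\qquad J_n(L):=\int_{Q^n}e^{-L^2V(x)/2}\,d\mu^n(x).$$

Let $H:Q\to\mathbb C$ be deterministic. Expanding the $n$th power, averaging over $h$ and applying Hölder's inequality gives

$$\mathbb E\big|E[He^{\mathrm i\lambda\cdot h}]\big|^n\le\|H\|_{L^\omega(\mu)}^n\,J_n(|\lambda|)^{1-1/\omega},\qquad1<\omega\le\infty. \tag{4}$$

**Proposition 3.3.** *Suppose that, for some even $n$, $J_n(L)\le CL^{-\Gamma}$ for $L\ge1$. If $g$ satisfies Assumption 3.1, then almost surely $F_{g+h}\in C^s$ for all $0<s<(\Gamma-m)/n$.*

*Proof.* Compose each $g_j$ with a smooth non-decreasing function that is the identity on $[-R,R]$ and is locally constant outside a compact set. This preserves Assumption 3.1. It does not change $F_{g+h}(u,t)$ when $|t|+\|h\|_\infty<R$. Since $R$ may run through the integers, it suffices to treat bounded $g$.

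Let $I$ be the characteristic function of $G=g+h$. For finite $\omega$, the function $H=\partial_u^\nu e^{\mathrm i\lambda\cdot g}$ has $L^\omega$ norm at most $C\langle\lambda\rangle^{|\nu|}$, locally uniformly in $u$. On a cube of side $\eta$ in $\mathbb R^m$, the fundamental theorem of calculus in each variable gives

$$\sup|\varphi|^n\le C\eta^{-m}\sum_{\nu'\in\{0,1\}^m}\eta^{n|\nu'|}\int|\partial^{\nu'}\varphi|^n .$$

Cover a ball $B$ by a grid of such cubes with $\eta=\langle\lambda\rangle^{-1}$, and take $\varphi=\partial_u^\nu I$. By (4),

$$\mathbb E\sup_B|\partial_u^\nu I(\lambda,\cdot)|^n\le C\langle\lambda\rangle^{m+n|\nu|-\Gamma(1-1/\omega)} .$$

For large $\omega$, this gives $\mathbb EM(\lambda)\le C\langle\lambda\rangle^{-s-\varepsilon}$ with some $\varepsilon>0$. The integral in (3) then has finite expectation. Countably many balls and exponents complete the proof. ∎

Condition (3), imposed on all balls, defines a Borel subset of $\mathcal G^k$. Hence Proposition 3.3 proves prevalence whenever $h$ has $C^k$ paths.

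### 3.3. A random perturbation and its properties

Fix an integer $k\ge2$. In the rest of Section 3, the components of $h$ are independent copies of

$$h_1(\xi)=\sum_{z\in\mathbb Z^d}w_z\big(A_z\cos(z\cdot\xi)+A_z'\sin(z\cdot\xi)\big),\qquad w_z=\frac{\varepsilon_0\,\langle z\rangle^{-k-d/2}}{\log^2(1+\langle z\rangle)}. \tag{5}$$

Here $A_z,A_z'$ are independent standard normal variables, and $\varepsilon_0>0$ is arbitrary. This field does not depend on $\mu$ or $g$.

Its paths are $C^k$. Indeed, the $j$th dyadic block of a derivative of order at most $k$ has pointwise standard deviation $O(j^{-2})$. By the Salem–Zygmund bound (Kahane 1985, Chapter 6), its expected supremum is $O(j^{-3/2})$, which is summable.

**Proposition 3.4.** *For every $0<\beta<\delta/k$ there is a constant $C$, independent of $n$, such that*

$$J_n(L)\le(CnL^{-\beta})^n\qquad\text{for all even }n\text{ and all }L\ge1.$$

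*Proof.* Choose $\gamma<\delta$ and $k<\kappa<\kappa'$ with $\beta<\gamma/\kappa'$. Put $r=L^{-1/\kappa'}$ and $\rho_j=2^jr$. Let $j_*=O(\log L)$ be the first index with $\rho_{j_*}\ge2\sqrt d$. No constant below depends on $n$. Since $J_n\le1$, it may be assumed that $L$ is large. By (2), for all $y\in\mathbb R^d$ and $a>0$,

$$\mu(B(y,a))\le Ca^\gamma,\qquad\int e^{-|x-y|^2/a^2}d\mu(x)\le Ca^\gamma. \tag{6}$$

*Step 1: clusters bound the variance from below.* Given $x\in Q^n$, join two indices when their points are at distance at most $\rho_j$. Let $\Pi_j$ be the resulting partition of $\{1,\dots,n\}$ into connected components, called blocks. For $D\in\Pi_j$, choose any one of its points as $x_D$, and put

$$S_D=\sum_{i\in D}\sigma_i(x_i-x_D).$$

Let $n_1$ be the number of singletons in $\Pi_0$. The claim is that

$$V(x)\ge c\,\rho_j^{2\kappa-2}\sum_{D\in\Pi_j}|D|^{-A}|S_D|^2\quad(0\le j\le j_*),\qquad V(x)\ge c\,r^{2\kappa}n_1, \tag{7}$$

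where $A=2i_0+3$ and $i_0=\lceil\kappa+d/2\rceil$.

One has $V(x)=\sum_zw_z^2|\sum_i\sigma_ie^{\mathrm iz\cdot x_i}|^2$ and $w_z\ge c\langle z\rangle^{-\kappa-d/2}$. For a smooth function $\varphi$ supported in $[-2,2]^d$, Fourier expansion and the Cauchy–Schwarz inequality therefore give

$$\Big|\sum_i\sigma_i\varphi(x_i)\Big|^2\le C\,V(x)\,\|\varphi\|_{H^{\kappa+d/2}}^2. \tag{8}$$

Take a smooth $\chi:\mathbb R^d\to[0,1]$ with $\chi(0)=1$, supported in the ball of radius $1/(4\sqrt d)$. For $D\in\Pi_j$ set

$$\chi_D(\xi)=1-\prod_{i\in D}\Big(1-\chi\Big(\frac{\xi-x_i}{\rho_j}\Big)\Big),\qquad\varphi_D(\xi)=\chi_D(\xi)\,\frac{e_D\cdot(\xi-x_D)}{\rho_j},$$

where $e_D$ is a unit vector with $e_D\cdot S_D=|S_D|$. Then $\sum_i\sigma_i\varphi_D(x_i)=|S_D|/\rho_j$.

The functions $\varphi_D$ have disjoint supports, of volume at most $C|D|\rho_j^d$. Their derivatives of order $i\le i_0$ are bounded by $C|D|^{i_0+1}\rho_j^{-i}$. Interpolation between $L^2$ and $H^{i_0}$ yields

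$$\Big\|\sum_Dc_D\varphi_D\Big\|_{H^{\kappa+d/2}}^2\le C\rho_j^{-2\kappa}\sum_Dc_D^2|D|^A .$$

The choice $c_D=|D|^{-A}|S_D|/\rho_j$ in (8) proves the first part of (7). The second follows in the same way from $\varphi=\sum_{\{i\}\in\Pi_0}\sigma_i\chi_{\{i\}}$.

Now average the $j_*+2$ inequalities in (7). The quantity $L^2r^{2\kappa}$ is a positive power of $L$, so it absorbs constants and logarithms. For large $L$ this gives

$$e^{-L^2V(x)/2}\le r^{\gamma n_1}\prod_{j=0}^{j_*}\prod_{D\in\Pi_j}e^{-|S_D|^2/a_{D,j}^2},\qquad a_{D,j}:=|D|^{A/2}r^\kappa\rho_j^{1-\kappa}. \tag{9}$$

Since $\kappa\ge2$ and $\rho_j\ge r$,

$$\rho_j\,a_{D,j}\le|D|^{A/2}r^2. \tag{10}$$

*Step 2: the hierarchy of clusters.* Take a minimal spanning tree of $x_1,\dots,x_n$. Label each edge by the least $j\ge0$ for which its length is at most $\rho_j$. The edges with labels at most $j$ have the components $\Pi_j$. By Cayley's formula there are at most $n^n(j_*+1)^n$ labelled trees. Fix one of them. All the following choices depend only on this tree.

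For $j<j_*$, mark one largest $\Pi_j$-block inside each block of $\Pi_{j+1}$. Call a pair $(D,j)$ with $D\in\Pi_j$ *terminal* if $D$ is unmarked at level $j$. In particular, the single block at level $j_*$ is terminal. Descending from a terminal pair through marked blocks leads to a block $D^0\in\Pi_0$. The following facts are immediate from the construction.

1. The map $(D,j)\mapsto D^0$ is a bijection from the terminal pairs onto $\Pi_0$.
2. For $j<j_*$, there are $|\Pi_j|-|\Pi_{j+1}|$ terminal pairs of level $j$. This is the number of edges with label $j+1$.
3. If $(D,j)$ and $(\tilde D,\tilde\jmath)$ are terminal, $\tilde\jmath<j$ and $\tilde D\subset D$, then $\tilde D\cap D^0=\emptyset$ and $|D|\ge2|\tilde D|$.

By the third fact, terminal blocks with sizes in $[2^i,2^{i+1})$ are pairwise disjoint. Hence

$$\prod_{\text{terminal}}|D|\le\prod_{i\ge0}2^{(i+1)n2^{-i}}=16^n. \tag{11}$$

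*Step 3: integration.* In the product in (9), keep only the terminal pairs with $|D^0|\ge2$. For each of them select a tree edge $\{i_D,i_D'\}$ inside $D^0$, and take $x_D=x_{i_D'}$.

Contract each selected edge onto $i_D'$. This gives a tree on the indices other than the $i_D$. In it, an edge with label $j$ joins points at distance at most $\rho_j+2r\le3\rho_j$. Enlarge the domain of integration by retaining only these distance constraints.

Integrate the variables $x_{i_D}$ first, in order of decreasing level. The variable $x_{i_D}$ occurs in $S_D$ with coefficient $\pm1$. By the third fact it occurs in no other remaining factor. By (6), its integral is at most $Ca_{D,j}^\gamma$. Then integrate the other variables by removing leaves of the contracted tree. An edge with label $j$ contributes at most $C\rho_j^\gamma$.

By the second fact, each terminal pair $(D,j)$ with $j<j_*$ can be given one edge with label $j+1$. For $j=j_*$, insert the factor $\rho_{j_*}^\gamma\ge1$ instead. If $|D^0|\ge2$, also give the pair the $|D^0|-2$ remaining edges inside $D^0$. By (10), its total contribution is at most

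$$C^{|D^0|}(\rho_ja_{D,j})^\gamma\,r^{\gamma(|D^0|-2)}\le|D|^{A\gamma/2}(Cr^\gamma)^{|D^0|}.$$

If $|D^0|=1$, give the pair one factor $r^\gamma$ from (9). The same final bound then holds, because $\rho_j$ is bounded.

By the first fact and (11), the fixed tree contributes at most $(Cr^\gamma)^n$. Summing over the trees gives

$$J_n(L)\le\big(Cn(j_*+1)r^\gamma\big)^n\le(CnL^{-\beta})^n.\qquad∎$$

### 3.4. The smoothness theorem

Let $X$ be a Banach space. Call $g:X\times Q\to\mathbb R^q$ a *smooth model* if $u\mapsto g(u,\cdot)$ is a $C^\infty$ map from $X$ into $C^l(Q;\mathbb R^q)$ for every $l$.

**Theorem 3.5.** *Let $k\ge2$ be an integer and let $h$ be the perturbation (5).*

(a) *If $g$ satisfies Assumption 3.1, then almost surely $F_{g+h}\in C^s(\mathbb R^m\times\mathbb R^q)$ for all $0<s<\delta/k$.*

(b) *Almost every $h$ has the following property. For every Banach space $X$ and every smooth model $g$ on it, $F_{g+h}\in C^s(X\times\mathbb R^q)$ for all $0<s<\delta/k$.*

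*Proof.* (a) Propositions 3.3 and 3.4 give all $s<\beta-m/n$. Let $n\to\infty$ and $\beta\to\delta/k$.

(b) Fix $s<\beta<\delta/k$, and choose $l$ with $(1+\beta)d/l<\beta-s$. Put $i=\lfloor s\rfloor+1$. For $R\in\mathbb N$ let

$$M_R(\lambda)=\sup\big|E[\varphi_1\cdots\varphi_i\,e^{\mathrm i\lambda\cdot(\phi+h)}]\big|,$$

where $\varphi_1,\dots,\varphi_i$ and the components of $\phi$ range over the ball of radius $R$ in $C^l(Q)$.

In the supremum norm, this ball has an $\varepsilon$-net with at most $\exp(C\varepsilon^{-d/l})$ elements (Kolmogorov and Tikhomirov 1959). Take $\varepsilon=\langle\lambda\rangle^{-1-\beta}$. Up to an error $C\langle\lambda\rangle^{-\beta}$, the supremum becomes a maximum of $N$ variables, where $\log N\le C\langle\lambda\rangle^{(1+\beta)d/l}$.

By (4) with $\omega=\infty$ and Proposition 3.4, the expected maximum is at most $CN^{1/n}n\langle\lambda\rangle^{-\beta}$. The choice $n=2\lceil\log2N\rceil$ gives

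$$\mathbb EM_R(\lambda)\le C\langle\lambda\rangle^{-\beta+(1+\beta)d/l}.$$

Thus, almost surely, every $M_R$ satisfies (3).

Now let $g$ be a smooth model. Every point of $X$ lies in a ball on which $g$ and its first $i$ derivatives in $u$ are bounded in $C^l(Q)$. On this ball the chain rule gives $M\le CM_R$ for some $R$, and Lemma 3.2 applies. Finally, let $s$ run through a sequence increasing to $\delta/k$. ∎

## 4. The exact order of differentiability

### 4.1. A stable obstruction for every distribution

With enough decisions, a constraint can be made flat on any ball that carries a large mass. Averaging over its linear part then isolates that mass.

**Theorem 4.1.** *Let $K$ be an integer with $2\le K\le k\le\infty$, and let $m\ge\binom{d+K-1}{d}$. There is a non-empty open set $\mathcal O\subset\mathcal G^k$, independent of $\mu$, such that $p_g\notin C^s$ for all $g\in\mathcal O$ and all $s>\delta/K$.*

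*Proof.* It suffices to take $q=1$ and $m=\binom{d+K-1}{d}$. Further inequalities can be kept near the constant $-1$, and further decisions can be fixed at zero. Write $u=(u_0,u')$ and

$$g_0(u,\xi)=-u_0+\sum_{1\le|\pi|<K}u_\pi\xi^\pi .$$

Let $\mathcal O$ consist of those $g$ for which the derivatives of $g-g_0$, of order at most $K+1$ in $u$ and at most $K$ in $\xi$, are sufficiently small on $\{|u|\le2\}\times Q$.

*Step 1: normal form.* Let $g\in\mathcal O$. For $u'$ in a fixed small ball and $|u_0|\le1$, the implicit function theorem shows that $g\le0$ is equivalent to $T(u',\xi)\le u_0$. Here $|T|\le1/4$, and $T$ is close to $\sum u_\pi\xi^\pi$ together with its derivatives of order at most one in $u'$ and at most $K$ in $\xi$.

For $x\in Q$, the map $u'\mapsto(\partial_\xi^\pi T(u',x))_{1\le|\pi|<K}$ is $C^1$-close to a linear isomorphism, uniformly in $x$. Hence, for all $a$ in a fixed ball about $0\in\mathbb R^d$, there is a point $u'(x,a)$, smooth in $a$, such that

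$$T(u'(x,a),\xi)=t(x,a)+a\cdot(\xi-x)+e(x,a,\xi),$$

where $e$ is the Taylor remainder of order $K$. Its integral form gives

$$|\partial_a^\nu e|\le C_\nu|\xi-x|^K\quad\text{for all }\nu,\qquad|\nabla_ae|\le\tfrac12|\xi-x|. \tag{12}$$

The last bound holds because $\partial_{u'}\partial_\xi^\pi T$ is small for $|\pi|=K$.

*Step 2: a consequence of smoothness.* Suppose that $p_g\in C^s$. Let $W(v)=\int\zeta(\eta)\cos(\eta v)\,d\eta$, where $0\le\zeta\in C_c^\infty(1,2)$ and $\zeta\ne0$. Then $W$ is a Schwartz function, and all moments of $W'$ vanish.

The distribution function of $T(u',\xi)$ equals $p_g(\cdot,u')$ on $[-1,1]$. Integrate by parts and subtract the Taylor polynomial of this function at $t(x,a)$. Uniformly in $x$ and $a$, this gives

$$E\,W\big(\lambda[a\cdot(\xi-x)+e(x,a,\xi)]\big)=O(\lambda^{-s})\qquad(\lambda\to\infty). \tag{13}$$

*Step 3: localization.* Fix a small $\varepsilon>0$. By (2), there are arbitrarily small radii $r$ and points $x\in Q$ with $\mu(B(x,r))\ge r^{\delta+\varepsilon/3}$. Put

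$$\lambda=r^{-K+(K+d+1)\varepsilon},\qquad y=(\xi-x)/r .$$

Since $K\ge2$, one has $\lambda r\to\infty$.

Choose an even smooth probability density $w$, supported in $\{|b|\le1/2\}$, with $\widehat w\ge0$. Average (13) over $a=b/(\lambda r)$ with weight $w(b)$. The result is $E\Phi=O(\lambda^{-s})$, where

$$\Phi(\xi)=\int W\big(b\cdot y+\lambda e(x,b/(\lambda r),\xi)\big)w(b)\,db .$$

Without the remainder this function would be $\Phi_0=\int\zeta(\eta)\widehat w(\eta y)\,d\eta$. One has $\Phi_0\ge0$ everywhere and $\Phi_0\ge c>0$ for $|y|\le1$.

On $\{|y|\le r^{-\varepsilon}\}$, (12) gives $|\Phi-\Phi_0|\le C\lambda r^{K(1-\varepsilon)}=Cr^{(d+1)\varepsilon}$. By (2), this set has mass at most $Cr^{\delta-d\varepsilon-\varepsilon/3}$.

On $\{|y|>r^{-\varepsilon}\}$, (12) shows that the argument of $W$ has $b$-gradient of length at least $|y|/2$. All its $b$-derivatives of positive order are $O(|y|)$. Insert the definition of $W$ and integrate by parts repeatedly in $b$. This gives $\Phi=O(r^N)$ on this set for every $N$.

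Altogether,

$$C\lambda^{-s}\ge E\Phi\ge c\,r^{\delta+\varepsilon/3}-Cr^{\delta+2\varepsilon/3}.$$

Letting $r\to0$ gives $s(K-(K+d+1)\varepsilon)\le\delta+\varepsilon/3$. Letting $\varepsilon\to0$ gives $s\le\delta/K$. ∎

**Theorem 4.2 – The generic order of differentiability.** *Let $\mu$ be any Borel probability measure on $Q$, and let $k\ge2$ be an integer. Then $s^*(k,m)\ge\delta/k$ for all $m$, and*

$$s^*(k,m)=\frac\delta k\qquad\text{for all }m\ge\binom{d+k-1}{d}.$$

*Proof.* Combine Theorem 3.5(a) with Theorem 4.1 for $K=k$, recalling that prevalent sets are dense. ∎

For $k=2$, the formula thus holds as soon as there are more decisions than random variables.

*Remark 2.* No choice of $h\in C^k(Q)$ improves the exponent in Theorem 3.5(b). Take $q=1$ and $K=k$. Then $g_0+\theta h\in\mathcal O$ for small $\theta>0$, and $p_{g_0+h}(u)=p_{g_0+\theta h}(\theta u)$.

### 4.2. Polynomial perturbations

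Theorem 4.2 gives no information for $k=\infty$. This section shows that polynomial perturbations also produce smoothness when $m$ is not too large.

The first lemma is a variant of the classical projection theorems for measures (Mattila 1995; Peres and Schlag 2000). The second rests on a determinant inequality of the type studied by Gressman (2019). Direct proofs are given.

**Lemma 4.3.** *Let $d_0\ge1$ and $\omega\ge2$ be integers with $d_0+\omega-2<\delta$. Some linear map $S$ with $S(Q)\subset[-1,1]^{d_0}$ sends $\mu$ to a measure with a density in $L^\omega$.*

*Proof.* Let $S$ have independent standard normal entries. Let $f_r$ be the image measure convolved with the uniform density on a ball of radius $r$. Successive conditioning of the Gaussian vectors $S(x_i-x_1)$ gives

$$\mathbb E\|f_r\|_\omega^\omega\le Cr^{-d_0(\omega-1)}\int\mathbb P\{|S(x_i-x_1)|\le2r\text{ for all }i\}\,d\mu^\omega\le C\int\prod_{i=2}^\omega\Delta_i^{-d_0}\,d\mu^\omega .$$

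Here $\Delta_i$ is the distance from $x_i$ to the affine hull of its predecessors.

Choose $\gamma$ with $d_0+\omega-2<\gamma<\delta$. Covering by balls shows that the $\rho$-neighbourhood of such a hull has mass at most $C\rho^{\gamma-\omega+2}$. The last integral is therefore finite. By Fatou's lemma, almost every $S$ has a sequence $r\to0$ along which $f_r$ is bounded in $L^\omega$. A weak limit is the required density. Finally, rescale $S$. ∎

**Lemma 4.4.** *Let $K\ge2$, and let $v(y)\in\mathbb R^R$ list the monomials of degree less than $K$ in $y\in[-1,1]^{d_1}$. Put $a=(d_1+1)/(K-1)$, and let $0<\theta<1$. Uniformly over subspaces $Z\subset\mathbb R^R$ of dimension at most $i<R$,*

$$\operatorname{vol}\{y:\operatorname{dist}(v(y),Z)\le\varepsilon\}\le C\varepsilon^{\theta a(1-i/R)} .$$

*Proof.* Call the set $\Omega$, and suppose that it has positive volume. Let $Y$ be uniform on $\Omega$. Let $H_j$ be the differential entropy of $Y_j$ given $Y_{j+1},\dots,Y_{d_1}$. Then $\sum_jH_j=\log\operatorname{vol}\Omega$.

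Let $P$ be a polynomial whose lexicographically leading term is $y^\pi$. Taking leading coefficients successively gives $P=\prod_jP_j$. Here $P_j$ is monic of degree $\pi_j$ in $y_j$, with coefficients rational in the later variables. For $\pi_j\ge1$, factorization and Hölder's inequality give $\int_{-1}^1|P_j|^{-\theta/\pi_j}dy_j\le C$.

Apply Jensen's inequality to $|P_j(Y)|^{-\theta/\pi_j}$ divided by the conditional density of $Y_j$. It shows that the mean of $\log|P_j(Y)|$ is at least $\pi_j(H_j-C)/\theta$. Hence some $y\in\Omega$ satisfies

$$\log|P(y)|\ge\theta^{-1}\sum_j\pi_j(H_j-C). \tag{14}$$

Order the monomials increasingly, and choose $y^1,\dots,y^R\in\Omega$ one at a time. Consider the leading principal minors of the matrix with columns $v(y^1),\dots,v(y^R)$. The quotient of two successive minors is a polynomial in the newest point, whose leading term is the newest monomial. That point can therefore be chosen by (14).

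For each $j$, the exponents $\pi_j$ of all $R$ monomials sum to $R/a$. The determinant thus has modulus at least $c(\operatorname{vol}\Omega)^{R/(a\theta)}$. Its columns are bounded and lie within $\varepsilon$ of $Z$, so its modulus is at most $C\varepsilon^{R-i}$. ∎

**Theorem 4.5.** *Let $d_0,\omega\ge2$ be integers with $d_0+\omega-2<\delta$. If $\mu$ has a bounded density and $d\ge2$, the choice $d_0=d$, $\omega=\infty$ is also allowed. Let $2\le K\le2d_0$ and $N=\binom{d_0+K-1}{K}$, and let $g$ satisfy Assumption 3.1. Then, for Lebesgue almost every polynomial map $P:\mathbb R^d\to\mathbb R^q$ of degree at most $K$,*

$$F_{g+P}\in C^s\qquad\text{for all }\ 0<s<\frac{d_0}K\Big(1-\frac1\omega-7\sqrt{m/N}\Big).$$

*Proof.* Put $b=d_0/K$, $l=\lceil b\rceil$ and $d_1=d_0-l\ge1$. In the notation of Lemma 4.4, $b\le\min(l,a)$.

Take $S$ from Lemma 4.3, or the identity if $\omega=\infty$. Write $S\xi=(y,z)\in\mathbb R^{d_1}\times\mathbb R^l$. Use the Gaussian field $h_1=z^\top\Xi\,v(y)$, where the matrix $\Xi$ has independent standard normal entries. It is a polynomial of degree at most $K$, and

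$$V=\sum_{c=1}^l\Big|\sum_{i=1}^n\sigma_iz_{i,c}\,v(y_i)\Big|^2 .$$

First integrate $e^{-L^2V/2}$ with respect to Lebesgue measure on the cubes. Bound the indicator of the $z$-cubes by a multiple of $e^{-\sum|z_i|^2/2}$. Let $\Sigma$ be the Gram matrix of the vectors $v(y_i)$, and let $\Delta_i$ be the distance from $v(y_i)$ to the span of its predecessors. The $z$-integral is at most

$$C\det(\mathrm{Id}+L^2\Sigma)^{-l/2}\le C\prod_{i=1}^n(1+L^2\Delta_i^2)^{-l/2}.$$

The inequality follows from Gram–Schmidt orthogonalization of the vectors $(e_i,Lv(y_i))\in\mathbb R^{n+R}$.

Now integrate $y_n,\dots,y_1$ in this order. By Lemma 4.4, the $i$th factor contributes at most $CL^{-\theta b(1-(i-1)/R)}$. For $i>R$ this bound is trivial. Hölder's inequality with the $L^\omega$ density then gives $J_n(L)\le CL^{-\Gamma}$, where

$$\Gamma=\theta\,(1-1/\omega)\,nb\Big(1-\frac{n-1}{2R}\Big).$$

Let $n$ be the least even integer not below $\sqrt{2mR/b}$, and let $\theta\to1$. Proposition 3.3 yields every positive

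$$s<b\Big(1-\frac1\omega-\sqrt{\frac{2m}{bR}}-\frac1{2R}\Big).$$

Since $b\ge1/2$,

$$\frac N{bR}=\prod_{i=d_1+1}^{d_0}\Big(1+\frac{K-1}i\Big)\le e^{l/b}\le e^2<8 .$$

Also $b\le d_0/2\le\sqrt{N/2}$. The last two terms in the bound for $s$ therefore sum to at most $7\sqrt{m/N}$.

The argument applies to $g+P$ for every fixed $P$. Integration over $P$ and Fubini's theorem finish the proof. ∎

**Corollary 4.6.** *Let $\delta>0$, let $K$ be an integer with $2\le K\le k\le\infty$, and let $m\ge\binom{d+K-1}{d}$. With a constant $C_K$ depending only on $K$,*

$$\frac\delta K\Big(1-C_K\big(\delta^{-1/2}+\sqrt{m/\delta^K}\,\big)\Big)\le s^*(k,m)\le\frac\delta K .$$

*Proof.* The upper bound is Theorem 4.1. For large $\delta$, apply Theorem 4.5 with $\omega=\lceil\sqrt\delta\rceil$ and $d_0=\lfloor\delta\rfloor-\omega+1$, using $N\ge d_0^K/K!$. For bounded $\delta$, a large $C_K$ makes the left side negative. ∎

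In particular, fix $K\le k$ and let $d\to\infty$ with $\delta\ge cd$. If $\binom{d+K-1}{d}\le m=o(d^K)$, then $s^*(k,m)\sim\delta/K$. This includes $k=\infty$.

## 5. The analytic approximation and examples

### 5.1. Convergence of derivatives and KKT points

For constants $c_1\ge c_2>0$ and $0<\tau<1/2$, define

$$\psi(\tau,u)=E\left[\frac{1+\tau c_1}{1+\tau c_2\big(\sum_je^{g_j(u,\xi)/\tau}\big)^{-1}}\right].$$

For $q=1$ this is the function of Geletu et al. (2015) with constant parameters. The integrand is positive, and it is at least one when some $g_j>0$. Hence $\psi(\tau,u)\le1-\alpha$ implies the joint chance constraint. Let NLP$_\tau$ denote problem (1) with this inequality as its constraint.

**Corollary 5.1.** *Let $k\ge2$ be an integer with $k<\delta$, let $\mathcal U\subset\mathbb R^m$ be compact and convex, and let $f\in C^1$. A generic $g\in\mathcal G^k$ has the following properties.*

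(a) *For every integer $i\ge0$ and every $s$ with $i<s<\delta/k$,*

$$\|\psi(\tau,\cdot)-(1-p_g)\|_{C^i(\mathcal U)}\le C\big(\tau\log(1/\tau)\big)^{\min(1,s-i)} .$$

(b) *Let $u^*$ be a limit of KKT points of NLP$_\tau$ as $\tau\to0$. Suppose that $p_g(u^*)>\alpha$, or that $\nabla p_g(u^*)$ lies outside the normal cone $N_{\mathcal U}(u^*)$. Then $u^*$ is a KKT point of CCOPT.*

*Proof.* (a) By Theorem 3.5, generically $F_g\in C^s$ for all $s<\delta/k$. Since $g$ is bounded near $\mathcal U$, the function $F_g$ is locally constant in $t_j$ for large $|t_j|$. Its $C^s$ bounds therefore hold uniformly in $t$.

Let $X_0,\dots,X_q$ be independent standard exponential variables. For $x_j\ge0$,

$$\Pr\{X_j\ge x_jX_0,\ j=1,\dots,q\}=\Big(1+\sum_jx_j\Big)^{-1}.$$

Apply this with $x_j=e^{g_j/\tau}/(\tau c_2)$, and put $t_j=\tau\log(\tau c_2X_j/X_0)$. Then

$$\psi(\tau,u)=(1+\tau c_1)\big(1-E_XF_g(u,t)\big).$$

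Since $E_X|t|\le C\tau\log(1/\tau)$, the estimate follows.

(b) The KKT points satisfy $0\in\nabla f(u_\tau)+\eta_\tau\nabla\psi(\tau,u_\tau)+N_{\mathcal U}(u_\tau)$, with $\eta_\tau\ge0$, feasibility and complementarity. Suppose that the multipliers are unbounded. Division by $\eta_\tau$ and part (a) then give $p_g(u^*)=\alpha$ and $\nabla p_g(u^*)\in N_{\mathcal U}(u^*)$, which was excluded. So a subsequence of the multipliers converges, and all KKT conditions pass to the limit by (a). ∎

Apart from the endpoint, the condition $k<\delta$ is necessary when $m\ge\binom{d+k-1}{d}$. If $\delta<k$, Theorem 4.1 gives an open set of models whose probability function has no continuous gradient.

### 5.2. Examples

The dimension (2) is easy to compute for common distributions.

| Distribution of $\xi$ | $\delta$ |
|---|---|
| Any bounded density, with any dependence | $d$ |
| Independent Beta$(a_i,b_i)$ components | $\sum_i\min(1,a_i,b_i)$ |
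| Bounded density on a compact $j$-dimensional $C^1$ submanifold | $j$ |
| Independent components with the Cantor distribution | $d\log2/\log3$ |
| Any distribution with an atom | $0$ |

Consider 15 Beta inputs and 15 decisions, the size of the power network studied by Geletu et al. (2015). Suppose that the inputs are independent, with shape parameters at least one. A generic $C^2$ joint constraint then has a probability function of class $C^7$, for any number of inequalities. Theorem 4.5 with $K=5$ and $N=11628$ gives every $s<2.24$. Thus almost every quintic perturbation of any model satisfying Assumption 3.1 has a probability function of class $C^2$.

Four independent Cantor variables have no density, but $\delta>2.5$. Generic $C^2$ constraints in these variables still have a continuously differentiable probability function, and Corollary 5.1 applies.

## 6. Conclusions

For bounded uncertainties and constraints that are smooth in the decisions and $C^k$ in the uncertainty, $k\ge2$, the generic order of differentiability is at least $\delta/k$. It equals $\delta/k$ for every distribution once $m\ge\binom{d+k-1}{d}$. No density, convexity or rank condition is needed. For $\delta>k$, this justifies gradient-based analytic approximation of generic joint chance constraints.

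The results are generic, so they do not certify the smoothness of a particular unperturbed model. The endpoint $s=\delta/k$ and the case $k=1$ are not decided here. For $m<\binom{d+k-1}{d}$, and for $k=\infty$, only bounds have been obtained. They are asymptotically sharp in the range stated after Corollary 4.6.

## References

Arnold, V. I. 1975. "Critical Points of Smooth Functions." In *Proceedings of the International Congress of Mathematicians, Vancouver 1974*, Vol. 1, 19–39.

Arnold, V. I., S. M. Gusein-Zade, and A. N. Varchenko. 1988. *Singularities of Differentiable Maps*, Vol. II. Boston: Birkhäuser.

Berman, S. M. 1973. "Local Nondeterminism and Local Times of Gaussian Processes." *Indiana University Mathematics Journal* 23: 69–94.

Contador, G., P. Pérez-Aros, and E. Vilches. 2024. "Differentiability and Approximation of Probability Functions under Gaussian Mixture Models." arXiv:2411.02721.

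Galeati, L., and M. Gubinelli. 2020. "Prevalence of ρ-Irregularity and Related Properties." arXiv:2004.00872.

Geletu, A., A. Hoffmann, M. Klöppel, and P. Li. 2017. "An Inner-Outer Approximation Approach to Chance Constrained Optimization." *SIAM Journal on Optimization* 27: 1834–1857.

Geletu, A., M. Klöppel, A. Hoffmann, and P. Li. 2015. "A Tractable Approximation of Non-convex Chance Constrained Optimization with Non-Gaussian Uncertainties." *Engineering Optimization* 47: 495–520.

Gressman, P. T. 2019. "On the Oberlin Affine Curvature Condition." *Duke Mathematical Journal* 168: 2075–2126.

Hantoute, A., R. Henrion, and P. Pérez-Aros. 2019. "Subdifferential Characterization of Probability Functions under Gaussian Distribution." *Mathematical Programming* 174: 167–194.

Henrion, R., and A. Möller. 2012. "A Gradient Formula for Linear Chance Constraints under Gaussian Distribution." *Mathematics of Operations Research* 37: 475–488.

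Hunt, B. R., T. Sauer, and J. A. Yorke. 1992. "Prevalence: A Translation-Invariant 'Almost Every' on Infinite-Dimensional Spaces." *Bulletin of the American Mathematical Society* 27: 217–238.

Kahane, J.-P. 1985. *Some Random Series of Functions*. 2nd ed. Cambridge: Cambridge University Press.

Kibzun, A., and S. Uryasev. 1998. "Differentiability of Probability Function." *Stochastic Analysis and Applications* 16: 1101–1128.

Kolmogorov, A. N., and V. M. Tikhomirov. 1959. "ε-Entropy and ε-Capacity of Sets in Function Spaces." *Uspekhi Matematicheskikh Nauk* 14 (2): 3–86.

Marti, K. 1996. "Differentiation Formulas for Probability Functions: The Transformation Method." *Mathematical Programming* 75: 201–220.

Mattila, P. 1995. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge: Cambridge University Press.

Peña-Ordieres, A., J. R. Luedtke, and A. Wächter. 2020. "Solving Chance-Constrained Problems via a Smooth Sample-Based Nonlinear Approximation." *SIAM Journal on Optimization* 30: 2221–2250.

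Peres, Y., and W. Schlag. 2000. "Smoothness of Projections, Bernoulli Convolutions, and the Dimension of Exceptions." *Duke Mathematical Journal* 102: 193–251.

Pitt, L. D. 1978. "Local Times for Gaussian Vector Fields." *Indiana University Mathematics Journal* 27: 309–330.

Shieh, N.-R., and Y. Xiao. 2006. "Images of Gaussian Random Fields: Salem Sets and Interior Points." *Studia Mathematica* 176: 37–60.

Uryasev, S. 1995. "Derivatives of Probability Functions and Some Applications." *Annals of Operations Research* 56: 287–311.

van Ackooij, W., and R. Henrion. 2014. "Gradient Formulae for Nonlinear Probabilistic Constraints with Gaussian and Gaussian-Like Distributions." *SIAM Journal on Optimization* 24: 1864–1889.

van Ackooij, W., P. Pérez-Aros, C. Soto, and E. Vilches. 2023. "Inner Moreau Envelope of Nonsmooth Conic Chance Constrained Optimization Problems." arXiv:2301.09803.

Wang, K., and G. Stadler. 2026. "Infinite-Dimensional Spherical-Radial Decomposition for Probabilistic Functions, with Application to Constrained Optimal Control and Gaussian Process Regression." arXiv:2603.19907.
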